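# Transformed Means and the Limits of High-Dimensional Variable Screening: A Trichotomy for Monotone Effects

Claude

*Autonomous unpublished manuscript*

Shao and Zhang proposed screening for the covariates that affect one chosen aspect of the conditional distribution of a response, such as its mean or a quantile. In this article, we determine for which aspects this can be done by any procedure. An aspect is a continuous real functional $T$ on a compact convex set of distributions. We assume that $p$ independent and identically distributed covariates act monotonically on $T$, and we leave their action on other aspects free. The task is to return a short list containing every covariate whose effect exceeds a small fixed level. Without sparsity, the minimax sample size is of order $\log p$ if $T$ is a transformed mean, and martingale difference screening attains this order. It is $\exp(p^{1/2+o(1)})$ for every other $T$ with convex level sets, including quantiles. It is at least $\exp(cp)$ for all remaining $T$, including the variance. We also study nonsparse linear quantile regression with standard normal covariates, a coefficient vector of bounded norm, and error densities within fixed factors of a Laplace-type density. When $n\le p^{1-\delta}$ and $\log p=o(\sqrt n)$, the smallest coefficient that can be surely retained has exact order $(\log n)^{-1/2}$.

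KEY WORDS: Conditional quantile; Elicitability; Martingale difference divergence; Minimax lower bound; Sure screening property.

## 1. INTRODUCTION

Variable screening, introduced by Fan and Lv (2008), rests on the idea that important covariates can be found with far fewer observations than are needed to fit a regression. Li, Zhong, and Zhu (2012) gave a model-free version that looks for any dependence between a covariate and the response. Shao and Zhang (2014) pursued a more selective goal: keep the covariates that affect a specified aspect of the conditional distribution, and discard those that affect only other aspects. They developed martingale difference correlation for the conditional mean and adapted it to conditional quantiles. They also suggested that further aspects could be treated in the same way, and left the theory open. The purpose of this article is to find out which aspects can be screened for.

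Existing guarantees do not settle this question. For quantiles, the sure screening theorems of He, Wang, and Hong (2013), Shao and Zhang (2014), Wu and Yin (2015), and Ma, Li, and Tsai (2017) assume that the active covariates are visible to the utility being used. Assumption B3 of Shao and Zhang is an example. The sequential mean screening procedure of Chatterjee, Niu, and Bhattacharya (2026) has a condition of the same kind. What one would like to assume is only that a covariate has a large effect on the aspect of interest. When a given utility misses such a covariate, one may hope that a better utility or an iterative procedure will find it.

We show that this hope is justified only for transformed means. Suppose that the covariates are independent and identically distributed (iid), and that each moves a continuous aspect $T$ in a fixed direction. Linear, monotone additive, and monotone index models are included, and interactions are allowed. Under the conditions of Section 2, and without sparsity, the worst-case sample size needed to retain all effects above a small fixed level is as follows.

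| Aspect | Examples | Sample size |
|---|---|---|
| Transformed mean | Mean, moments, entropic risk | $\asymp\log p$ |
| Any other aspect with convex level sets | Quantiles, expectiles other than the mean | $\exp(p^{1/2+o(1)})$ |
| Aspect with a nonconvex level set | Variance, expected shortfall | At least $\exp(cp)$ |

The lower bounds apply to all procedures, whatever their computational cost. Outside the first row, of the order of $\log^2n$ relevant covariates are enough to make every procedure essentially no better than a random list in the worst case. The difficulty also appears in linear quantile regression, where we find the exact order of the smallest coefficient that can be retained.

The closest general results place the dividing line elsewhere. Convexity of level sets is, under regularity conditions, equivalent to elicitability, that is, to being the minimizer of an expected loss (Gneiting 2011; Steinwart et al. 2014). Noarov and Roth (2023) showed that elicitability characterizes the aspects that can be multicalibrated. Frongillo et al. (2019) proved that regression on the conditional variance can require exponentially many observations, and our third row extends their argument. Our main contribution is the separation of the first two rows: elicitability does not make screening possible. Hardness results for label noise that hides a monotone signal (Dachman-Soled et al. 2015; Diakonikolas et al. 2022) are related, but they concern statistical query algorithms and do not bound the information in the sample.

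Several tools are borrowed. We characterize transformed means through the mixture space theorem of Herstein and Milnor (1953). The incomparable cells in our lower bound come from Talagrand (1996), in the form used for monotonicity testing by Belovs and Blais (2016) and Black (2024). Hiding a mixture in cells that are sampled at most once is a familiar device; see Barber (2020) and, for a related argument, Shah and Peters (2020). Our entropy bound follows Bshouty and Tamon (1996) and Harms and Yoshida (2022).

Section 2 defines aspects and effects and characterizes transformed means. Section 3 presents the trichotomy, Section 4 treats linear quantile regression, and Section 5 concludes. All proofs are in the Technical Appendix.

Regarding notation, we write $Qf=\int f\,dQ$, and $\delta_y$ for a point mass. Total variation distance, Kullback–Leibler divergence, and mutual information are denoted by TV, KL, and $I$. Procedures may be randomized. Positive constants $c$ and $C$ may change between appearances, but never depend on $n$, $p$, or the sparsity $s$.

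## 2. ASPECTS, EFFECTS, AND TRANSFORMED MEANS

We observe $n$ iid copies of $(X,Y)$, where $X=(X_1,\ldots,X_p)$ and $Y$ takes values in a Polish space. Let $Q_x$ be the law of $Y$ given $X=x$. The following conditions are in force in Sections 2 and 3.

**C1.** The set $\mathcal P$ of possible response laws is convex and weakly compact. The aspect $T:\mathcal P\to\mathbf R$ is continuous and nonconstant. We rescale it to have range $[0,1]$.

**C2.** The covariates are iid with a known nondegenerate law $\nu$ on $\mathbf R$.

**C3.** We have $Q_x\in\mathcal P$ for all $x$. The function $g(x)=T(Q_x)$ depends on at most $s$ coordinates. For each $j$, it is either nondecreasing in $x_j$ everywhere or nonincreasing in $x_j$ everywhere.

Let $\mathcal M(p,s)$ be the set of joint laws satisfying these conditions. Let $\mathcal G(p,s)$ be the set of Borel functions $\mathbf R^p\to[0,1]$ with the sparsity and monotonicity in C3. Taking $s=p$ removes sparsity. Some shape condition is needed even for the mean, since an effect whose sign varies arbitrarily with the other covariates can be hidden.

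**Definition (Effect).** Let $X^{(j)}$ be $X$ with $X_j$ replaced by an independent copy. The effect of $X_j$ is
$$e_j(g)=E|g(X)-g(X^{(j)})|.$$
The active set is $\mathcal D_T=\{j:e_j(g)>0\}$, and we put $\mathcal D_T(\epsilon)=\{j:e_j(g)\ge\epsilon\}$.

For the mean and for quantiles, $\mathcal D_T$ is the active set of Shao and Zhang (2014). Let $R_j=\{\nu(-\infty,X_j)+\nu(-\infty,X_j]\}/2$ be the population mid-rank of $X_j$. The next result is a version of a standard fact about monotone Boolean functions (O'Donnell 2014).

**Proposition 1.** If $g\in\mathcal G(p,p)$, then $e_j(g)=4|\mathrm{cov}(g(X),R_j)|$ and $\sum_je_j(g)^2\le1/3$.

Thus $\mathcal D_T(\epsilon)$ has at most $1/(3\epsilon^2)$ elements. A short list of the important covariates always exists, and the question is whether it can be found.

**Definition (Transformed mean).** The aspect $T$ is a transformed mean if $T=\varphi\circ u$, where $u:\mathcal P\to[0,1]$ is continuous and affine under mixtures, and $\varphi$ is an increasing homeomorphism of $[0,1]$.

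If $\mathcal P$ consists of all laws on a compact set, then $u(Q)=Qf$ with $f(y)=u(\delta_y)$. In general, $u$ is a uniform limit of maps $Q\mapsto Qf$ with $f$ bounded and continuous (Phelps 2001, Proposition 4.5).

**Proposition 2.** The aspect $T$ fails to be a transformed mean if and only if there are $F,G,H\in\mathcal P$ such that
$$T(F)=T(G),\qquad T(Q^0)<T(Q^1),\qquad\text{where } Q^0=\frac{F+H}2,\quad Q^1=\frac{G+H}2.\tag{1}$$

The relevance of (1) to screening comes from the identity
$$\tfrac23Q^0+\tfrac13G=\tfrac23Q^1+\tfrac13F.\tag{2}$$
Suppose that raising a covariate changes the response law from $Q^0$ to $Q^1$ in two thirds of the population, and from $G$ to $F$ in the rest. The covariate then raises $T$ for most individuals and lowers it for none. By (2), it is nevertheless independent of the response.

**Example 1 (Transformed means).** Let $\mathcal P$ be all laws on $[0,1]$. The mean, the moments, and the entropic risk $\log Ee^{Y}$ are transformed means. Unbounded responses are also covered. For instance, the mean satisfies C1 on $\{Q:\int y^2\,dQ\le1\}$.

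**Example 2 (Quantiles and expectiles).** Let $\mathcal P$ be the laws on $[0,1]$ with density between $1/2$ and $2$. Let $T$ be the $\tau$th quantile, $0<\tau<1$, whose level sets are convex. Take $F$ uniform and take $H$ with quantile above $\tau$, so that $Q^0$ has quantile $q\in(\tau,1)$. Then (1) holds for any $G\in\mathcal P$ with $G[0,\tau]=\tau$ and $G[0,q]<q$.

The $\tau$th expectile, on all laws on $[0,1]$, also has convex level sets. Both $\delta_{1/2}$ and $\tau\delta_0+(1-\tau)\delta_1$ have expectile $1/2$. Their equal mixtures with $\delta_1$ have expectiles $(1+\tau)/2$ and $(2-\tau)/(3-2\tau)$, which differ unless $\tau=1/2$.

**Example 3 (Nonconvex level sets).** On all laws on $[0,1]$, the variance has a nonconvex level set, as $\delta_0$ and $\delta_1$ show. The expected shortfall with upper tail mass $\alpha\in(0,1)$ equals $1/2$ at both $\delta_{1/2}$ and $(1-\alpha/2)\delta_0+(\alpha/2)\delta_1$. It is larger at their midpoint.

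## 3. THE SAMPLE SIZE NEEDED FOR VARIABLE SCREENING

Let $n^*=n^*(p,s,\epsilon,d)$ be the least $n$ for which some procedure returns a list $\widehat{\mathcal D}$ of at most $d$ covariates and satisfies
$$P\{\mathcal D_T(\epsilon)\subset\widehat{\mathcal D}\}\ge2/3\quad\text{for every }P\in\mathcal M(p,s).$$
We set $n^*=\infty$ if there is no such $n$. Our main result is the following.

**Theorem 1 (Trichotomy).** Under C1–C3, there is $\epsilon_0=\epsilon_0(T,\nu)>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$, there are constants $c,C,d_0,p_0$ such that the bounds below hold whenever $p\ge p_0$, $2\le s\le p$, and $d_0\le d\le\sqrt p$.

1. If $T$ is a transformed mean, then $c\log p\le n^*\le C\log p$.
2. If $T$ has convex level sets but is not a transformed mean, then
$$c\{\log p+e^{c\sqrt s}\}\le n^*\le C\{s\log p+e^{C\sqrt s\log s}\}.$$
3. If some level set of $T$ is not convex, then $n^*\ge e^{cp}$. Moreover, $n^*\le e^{Cp}$ if $\nu$ has finite support, and $n^*=\infty$ if $\nu$ has no atoms.

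In particular, when $s=p$, a sample size polynomial in $p$ suffices if and only if $T$ is a transformed mean.

Theorem 1 rests on four results that give more detail. The first uses the martingale difference divergence of Shao and Zhang (2014),
$$\mathrm{MDD}(V|R)^2=-E[(V-EV)(V'-EV)|R-R'|],$$
where $(V',R')$ is an independent copy of $(V,R)$. We write $\mathrm{MDD}_n$ for its value at the empirical distribution.

**Theorem 2.** Let $T$ be a transformed mean and let $\epsilon>0$. There are a bounded continuous function $f$ and constants $\lambda,d_0,c,C$, depending only on $T$ and $\epsilon$, such that $\widehat{\mathcal D}=\{j:\mathrm{MDD}_n(f(Y)|R_j)\ge\lambda\}$ satisfies
$$P\{\mathcal D_T(\epsilon)\subset\widehat{\mathcal D}\subset\mathcal D_T,\ |\widehat{\mathcal D}|\le d_0\}\ge1-Cpe^{-cn}$$
for every $P\in\mathcal M(p,p)$.

So marginal screening keeps the important covariates and discards the inactive ones, with no separate assumption on marginal signals. For every other aspect, both goals fail.

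**Theorem 3.** Suppose that $T$ is not a transformed mean. There are constants $\epsilon_0,k_0,c,C$, depending only on $T$ and $\nu$, such that the following statements hold for all $n$ and all $k_0\le k<p$.

1. For every procedure returning at most $d$ covariates, there are $P\in\mathcal M(p,k+1)$ and $j\in\mathcal D_T(\epsilon_0)$ with
$$P(j\in\widehat{\mathcal D})\le\frac d{p-k}+Cn^2e^{-c\sqrt k}.$$
2. For each $j$, there is $P\in\mathcal M(p,k+1)$ with $e_j(g)\ge\epsilon_0$ and the following property. Every test of $j\notin\mathcal D_T$ that has level $\alpha$ over $\mathcal M(p,k+1)$ has power at most $\alpha+Cn^2e^{-c\sqrt k}$ at $P$.

**Remark 1.** The last term is negligible when $k$ is a large multiple of $\log^2n$. In the laws used, the entire conditional distribution depends on only $k+1$ covariates. For quantiles, we can also arrange that every active covariate has effect at least $c/\sqrt k$, which is then of order $1/\log n$. The failure therefore occurs in very sparse models whose effects are all much larger than $n^{-\kappa}$, for any $\kappa>0$.

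The idea is to apply (2) on many small cells of the covariate space, deciding at random which cells belong to the two thirds. The covariate $X_j$ is then invisible until some cell is sampled twice. Choosing the cells to be mutually incomparable preserves monotonicity.

The next result nearly matches this bound. Its procedure estimates all of $g$. Thus, in the second class, screening and estimation cost the same up to a logarithmic factor in the exponent.

**Theorem 4.** Suppose that $T$ has convex level sets, and let $\epsilon\in(0,1]$. There is $C$ such that, if $2\le s\le p$ and $n\ge C\{s\log p+e^{C\sqrt s\log s}\}$, some procedure satisfies
$$P\{\mathcal D_T(\epsilon)\subset\widehat{\mathcal D}\subset\mathcal D_T(\epsilon/2)\}\ge2/3\quad\text{for every }P\in\mathcal M(p,s).\tag{3}$$

In the third class, even one active covariate is too many.

**Theorem 5.** Suppose that some level set of $T$ is not convex. There are $\epsilon_0,c>0$ such that, for $p\ge2$ and every procedure returning at most $d$ covariates, some $P\in\mathcal M(p,1)$ and $j\in\mathcal D_T(\epsilon_0)$ satisfy
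$$P(j\in\widehat{\mathcal D})\le2d/p+n^2e^{-cp}.$$
If $\nu$ has no atoms, the last term can be replaced by any positive number. If $\nu$ has finite support, then for each $\epsilon>0$ there is $C$ such that (3) can be achieved with $n\le e^{Cp}$.

## 4. SCREENING IN LINEAR QUANTILE REGRESSION

The regression functions behind Theorem 3 have complicated interactions. We now show that the difficulty persists when the conditional quantile is exactly linear.

Fix $\tau\in(0,1)$ and a positive density $\ell$ with $\tau$th quantile zero, such that $\log\ell$ is 1-Lipschitz. Shifted standard Laplace and logistic densities qualify. Let $\mathcal L(p)$ be the set of laws under which
$$Y=\langle\beta,X\rangle+\varepsilon,\qquad X\sim N(0,I_p),\qquad\|\beta\|_2\le2,\qquad P(\varepsilon\le0|X)=\tau,$$
and the conditional density of $\varepsilon$ given $X$ lies between $\ell/2$ and $3\ell/2$.

**Theorem 6.** Let $n\to\infty$, with $p$ depending on $n$.

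1. Suppose that $n\le p^{1-\delta}$ for some $\delta\in(0,1)$. There is $c=c(\ell,\delta)>0$ such that, for every procedure returning at most $d$ covariates, there are $P\in\mathcal L(p)$ and $j$ with
$$\beta_j=\frac c{\sqrt{\log n}},\qquad\max_{i\ne j}|\beta_i|\le p^{-1/3},\qquad P(j\in\widehat{\mathcal D})\le\frac{2d}p+o(1).$$
2. Suppose that $\log p=o(\sqrt n)$. There are $C=C(\ell)$ and a marginal procedure that returns at most $Cn^{1/4}$ covariates and retains every $j$ with $|\beta_j|\ge C/\sqrt{\log n}$, with probability tending to one uniformly over $\mathcal L(p)$.

**Remark 2.** Suppose instead that $E(Y|X)=\langle\beta,X\rangle$, with the same design and norm bound and with bounded conditional variance. Then $E(X_jY)=\beta_j$. When $\log p=o(n)$, median-of-means estimates of these covariances have uniform error $O_P(\sqrt{\log p/n})$. Dense coefficients therefore do no harm to mean screening; see Zhu and Bradic (2018) for related results on testing. Replacing the mean by the median changes a polynomial rate into a logarithmic one.

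The lower bound matches Gaussian moments, as in the hidden direction constructions used by Diakonikolas et al. (2022). A leave-one-out argument turns this matching into a bound on the information in the whole sample.

## 5. DISCUSSION AND CONCLUSIONS

For independent covariates with monotone effects, we have classified continuous aspects by the cost of screening for them. The mean screening method of Shao and Zhang (2014), applied to a transformed response and to ranks, covers every aspect for which that cost is logarithmic in $p$ without sparsity.

There is no conflict with published sure screening theorems for quantiles. Our results show that their signal conditions cannot be replaced by a lower bound on the quantile effect, whatever procedure is used. Some further restriction is needed, such as extreme sparsity or a condition on how the rest of the distribution moves. The quantile procedure of Shao and Zhang is naturally read as a mean screen for the indicator that $Y$ falls below its marginal quantile.

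Our bounds are worst-case statements, and we have not optimized the constants. The lower bounds of Section 3 concern effects below $\epsilon_0$, and larger effects may be easier to find. They carry over to any class of designs containing the product design, whereas the upper bounds use independence. We have not closed the gap between the two bounds in part 2 of Theorem 1, nor treated vector-valued aspects.

## TECHNICAL APPENDIX

Fix $x_0$ with $\pi=\nu(x_0,\infty)\in(0,1)$, and put $B_j=\mathbf 1(X_j>x_0)$. Let $Q_{\min}$ and $Q_{\max}$ be laws at which $T$ equals 0 and 1.

**Proof of Proposition 1.** Let $X_j'$ be the independent copy in $X^{(j)}$. Then $E\{\mathrm{sign}(X_j-X_j')|X\}=2R_j-1$. If $g$ is nondecreasing in $x_j$, exchangeability gives
$$e_j(g)=E[\{g(X)-g(X^{(j)})\}\,\mathrm{sign}(X_j-X_j')]=4\,\mathrm{cov}(g(X),R_j).$$
The nonincreasing case differs only in sign.

If $X_j$ is generated as the quantile transform of a uniform variable $U_j$, then $R_j=E(U_j|X_j)$. Hence $\mathrm{var}(R_j)\le1/12$. The $R_j$ are independent, so Bessel's inequality gives $\sum_je_j(g)^2\le(16/12)\mathrm{var}\{g(X)\}\le1/3$. □

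**Proof of Proposition 2.** A transformed mean cannot satisfy (1). For the converse, we use the following theorem of Herstein and Milnor (1953). Consider a complete and transitive ordering of a convex set. Suppose that its upper and lower contour sets meet every segment in closed sets, and that $F\sim G$ implies $(F+H)/2\sim(G+H)/2$ for every $H$. Then an affine real function represents the ordering.

If (1) never holds, the ordering defined by $T$ meets these conditions. Normalize its affine representation $u$ so that $u(Q_{\min})=0$ and $u(Q_{\max})=1$. Then $T=\varphi\circ u$ for a strictly increasing $\varphi$ on $[0,1]$. Since $\varphi(a)=T((1-a)Q_{\min}+aQ_{\max})$, this function is continuous, and hence is a homeomorphism of $[0,1]$. Therefore $u=\varphi^{-1}\circ T$ is continuous. □

**Proof of Theorem 2.** Put $v(x)=u(Q_x)=\varphi^{-1}(g(x))$, so that $v\in\mathcal G(p,p)$. By uniform continuity, there is $\omega>0$ with $|\varphi(a)-\varphi(b)|\le\epsilon/2+|a-b|/\omega$ for all $a,b$. Thus $e_j(g)\ge\epsilon$ implies $e_j(v)\ge\epsilon\omega/2$. Let $\kappa=\epsilon\omega/40$, and choose a bounded continuous $f$ with $\sup_{\mathcal P}|Qf-u(Q)|\le\kappa$.

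Define elements of $L^2[0,1]$ by
$$\Gamma_j(a)=\mathrm{cov}\{f(Y),\mathbf 1(R_j\le a)\},\qquad\Gamma_j^v(a)=\mathrm{cov}\{v(X),\mathbf 1(R_j\le a)\}.$$
Then $\|\Gamma_j-\Gamma_j^v\|\le\kappa$. Let $\widehat\Gamma_j$ be the empirical version of $\Gamma_j$. The identity $|r-r'|=\int_0^1\{\mathbf 1(r\le a)-\mathbf 1(r'\le a)\}^2da$ gives $\mathrm{MDD}_n(f(Y)|R_j)=\sqrt2\|\widehat\Gamma_j\|$. Set $\lambda=3\sqrt2\kappa$.

For iid Hilbert space variables of norm at most $b$, the error of the sample mean has expected norm at most $b/\sqrt n$. By the bounded differences inequality, its norm exceeds $b/\sqrt n+t$ with probability at most $e^{-nt^2/(2b^2)}$. Apply this to the three sample means that form $\widehat\Gamma_j$. With probability at least $1-Cpe^{-cn}$, we obtain
$$\max_j\|\widehat\Gamma_j-\Gamma_j^v\|\le2\kappa.$$

Work on this event. If $e_j(g)\ge\epsilon$, Proposition 1 gives $\|\Gamma_j^v\|\ge|\int_0^1\Gamma_j^v|=e_j(v)/4\ge5\kappa$, so $j$ is selected.

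Every selected $j$ has $\|\Gamma_j^v\|\ge\kappa$. Such a $j$ is active, since otherwise $v(X)=v(X^{(j)})$ almost surely and $\Gamma_j^v=0$. Finally, Bessel's inequality for each $a$ gives $\sum_j\|\Gamma_j^v\|^2\le\mathrm{var}\{v(X)\}/4\le1/16$. Hence at most $1/(16\kappa^2)$ covariates are selected. □

The lower bounds use two lemmas.

**Lemma A.1.** Let $A_1,\ldots,A_L$ be disjoint sets of covariate values, each of probability at most $\rho$. Let $\xi_1,\ldots,\xi_L$ be iid labels in a finite set. Under $P_\xi$, suppose that the covariate law does not depend on $\xi$, that $Q_x$ depends on $\xi$ only through $\xi_m$ when $x\in A_m$, and that $Q_x$ does not depend on $\xi$ elsewhere. Put $\bar P=E_\xi P_\xi$. Then
$$\mathrm{TV}(E_\xi P_\xi^n,\bar P^n)\le n^2\rho/2.$$

*Proof.* Condition on the $n$ covariate vectors. If no $A_m$ contains two of them, the labels involved are independent, and the two conditional laws of the responses agree. The complementary event has probability at most $\binom n2\sum_mP(A_m)^2\le n^2\rho/2$. □

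Let $S=\{i\le k:B_i=1\}$. Call $S$ *central* if $\big||S|-\pi k\big|\le\sqrt k$. The next lemma is Talagrand's construction for biased coordinates.

**Lemma A.2.** For all large $k$, there are sets $S_1,\ldots,S_L\subset\{1,\ldots,k\}$ of size $w=\lfloor\sqrt k\rfloor$ such that the events
$$A_m=\{S\text{ is central},\ S_m\subset S,\ S_{m'}\not\subset S\text{ for all }m'\ne m\}$$
satisfy $P(A_m)\le\pi^w$ and $\sum_mP(A_m)\ge\mu_0:=3e^{-5/\pi}/32$.

*Proof.* The first bound is immediate. Draw $L=\lfloor e^{-1/\pi}\pi^{-w}/2\rfloor$ independent uniform subsets of size $w$. For a fixed central $S$, the probability $q$ that a given subset lies in $S$ satisfies, for large $k$,
$$\pi^we^{-4/\pi}\le(\pi-2/\sqrt k)^w\le q\le(\pi+1/\sqrt k)^w\le\pi^we^{1/\pi}.$$
Hence $e^{-5/\pi}/4\le Lq\le1/2$. Exactly one subset lies in $S$ with probability $Lq(1-q)^{L-1}\ge Lq(1-Lq)\ge e^{-5/\pi}/8$. By Chebyshev's inequality, $S$ is central with probability at least $3/4$. Averaging over $S$ shows that some choice of the subsets works. □

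**Proof of Theorem 3.** Take $F,G,H,Q^0,Q^1$ from (1). Among these five laws, let $Q_-$ minimize $T$ and let $Q_+$ maximize it. Take the cells of Lemma A.2, and put $\rho=\pi^w$ and $\mu=\sum_mP(A_m)$. Outside the cells, define
$$Q_x=\begin{cases}Q_{\min},&|S|<\pi k-\sqrt k,\\Q_-,&S\text{ is central and contains no }S_m,\\Q_+,&S\text{ is central and contains }S_m\text{ for at least two indices }m,\\Q_{\max},&|S|>\pi k+\sqrt k.\end{cases}$$

Fix $j>k$. On each cell, $Q_x$ will be one of the five laws, chosen according to the cell and $B_j$. Any such choice makes $g$ nondecreasing in $x_1,\ldots,x_k$. To see this, fix $B_j$ and take $S\subset S'$. The required inequality is clear unless both sets are central. For central sets, it is clear if $S$ contains no $S_m$ or if $S'$ contains at least two. In the remaining case, both sets lie in the same cell, and the two values of $g$ are equal.

*Part 1.* Give the cells iid labels, equal to 1 with probability $2/3$ and to 0 otherwise. Define $P_{j,\xi}$ on the cells by the following table.

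| | $B_j=0$ | $B_j=1$ |
|---|---|---|
| Label 1 | $Q^0$ | $Q^1$ |
| Label 0 | $G$ | $F$ |

By (1), $g$ is nondecreasing in $x_j$, so $P_{j,\xi}\in\mathcal M(p,k+1)$. Moreover,
$$e_j(g)=2\pi(1-\pi)\{T(Q^1)-T(Q^0)\}\sum_m\xi_mP(A_m).$$
The sum has mean $2\mu/3$ and variance at most $2\rho\mu/9$. So it is at least $\mu/3$ outside an event of probability at most $2\rho/\mu_0$. Set
$$\epsilon_0=2\pi(1-\pi)\{T(Q^1)-T(Q^0)\}\mu_0/3.$$

By (2), the averaged law $\bar P$ is the same for every $j>k$. Choose $j>k$ with $\bar P^n(j\in\widehat{\mathcal D})\le d/(p-k)$. Lemma A.1 gives
$$E_\xi P_{j,\xi}^n(j\in\widehat{\mathcal D})\le d/(p-k)+n^2\rho/2.$$
Conditioning a $[0,1]$-valued variable on an event raises its mean by at most the probability of the complement. Hence some $\xi$ has $e_j(g)\ge\epsilon_0$ and
$$P_{j,\xi}^n(j\in\widehat{\mathcal D})\le d/(p-k)+n^2\rho/2+2\rho/\mu_0.$$

*Part 2.* Relabel the covariates so that $j>k$. In each cell, independently, let the pair of laws for $B_j=0,1$ be $(F,G)$ or $(H,H)$ with equal probabilities. Every resulting law is in $\mathcal M(p,k+1)$ and has $j\notin\mathcal D_T$. The averaged law uses $(Q^0,Q^1)$ in every cell, so it is in $\mathcal M(p,k+1)$ and has $e_j(g)\ge\epsilon_0$. Lemma A.1 gives the bound on power.

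*The claim in Remark 1.* In Example 2, choose $H$ whose quantile is not maximal, so that $T(Q_+)<1$. Let $i\le k$. If the other $k-1$ indicators sum to $\lfloor\pi k+\sqrt k\rfloor$, changing $B_i$ changes $g$ by at least $1-T(Q_+)$. This event has probability at least $c/\sqrt k$ by Stirling's formula. □

**Lemma A.3.** For each $\zeta\in(0,1)$, there is $C$ such that, for $2\le s\le p$, the class $\mathcal G(p,s)$ contains a $\zeta$-net in $L^1(\nu^p)$ whose size $N$ satisfies $\log N\le s\log p+e^{C\sqrt s\log s}$.

*Proof.* There are at most $p^s$ choices of coordinates, so fix one. The quantile transform preserves distances and turns $g$ into a function $h$ of $s$ independent uniform variables that is monotone in each coordinate. Put $\eta=\zeta/4$ and $M=\lceil s/\eta^2\rceil$. Divide each axis into $M$ equal intervals, and let $\bar h$ be the average of $h$ on each grid cube. It is again monotone in each coordinate.

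With the other coordinates fixed, the oscillations of $h$ over the $M$ intervals of one axis sum to at most one. The Efron–Stein inequality within each cube therefore gives $\|h-\bar h\|_2^2\le s/(2M)\le\eta^2/2$.

Let $\bar h=\sum_A\bar h_A$ be the Hoeffding decomposition. By Proposition 1 and the Cauchy–Schwarz inequality,
$$\sum_A|A|\,\|\bar h_A\|_2^2=\frac12\sum_iE\{\bar h(U)-\bar h(U^{(i)})\}^2\le\frac12\sum_ie_i(\bar h)\le\frac{\sqrt s}2.$$
So the terms with $|A|>D=\lceil\sqrt s/\eta^2\rceil$ have total squared norm at most $\eta^2/2$.

The two errors are orthogonal. Thus $h$ is within $\eta$ of the unit ball of a fixed space of dimension $\sum_{i\le D}\binom si(M-1)^i\le(sM)^D$. That ball has an $\eta$-net with at most $(3/\eta)^{(sM)^D}$ points. For each net point, choose one member of the class within $2\eta$ of it, if there is one. This gives a $4\eta$-net in $L^2$, and hence in $L^1$. □

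**Proof of Theorem 4.** We have $|e_j(\hat g)-e_j(g)|\le2\|\hat g-g\|_1$. It is therefore enough to find $\hat g$ with $\|\hat g-g\|_1\le\epsilon/8$ and to return $\{j:e_j(\hat g)\ge3\epsilon/4\}$. We use pairwise tests over a net, in the manner of Birgé (1983).

First, the sets $\{T\le t\}$ are convex. Otherwise, $T$ would exceed $t$ at a point of a segment whose endpoints have values at most $t$. By continuity, some intermediate value would be attained on both sides of that point, contradicting convexity of its level set. The sets $\{T\ge t\}$ are convex for the same reason.

Let $\eta=\epsilon/56$, and let $t$ range over the $r$ multiples of $\eta$ in $[0,1-\eta]$. Separation of disjoint compact convex sets gives bounded continuous functions $f_t$ such that
$$Qf_t\le-1\ \text{ if }T(Q)\le t,\qquad Qf_t\ge1\ \text{ if }T(Q)\ge t+\eta.$$
Put $b=\max_t\|f_t\|_\infty\ge1$, $\gamma=\eta/r$, and $\zeta=\gamma\eta/(4b)$. Take the net of Lemma A.3.

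For each ordered pair $(h,h')$ in the net and each $t$, let
$$A=\{x:h(x)\le t-\eta,\ h'(x)\ge t+2\eta\}.$$
If $\nu^p(A)\ge\gamma$, hold a contest. The function $h$ wins if the sample mean of $\mathbf 1_A(X)f_t(Y)$ is negative, and $h'$ wins otherwise. Let $\hat g$ be any net element that loses no contest, or an arbitrary element if there is none.

Let $g_*$ be a net element with $\|g_*-g\|_1\le\zeta$. Then $|g_*-g|\le\eta$ outside a set of probability at most $\zeta/\eta$. In a contest with $h=g_*$,
$$E\{\mathbf 1_A(X)f_t(Y)\}\le-\gamma+2b\zeta/\eta=-\gamma/2.$$
In a contest with $h'=g_*$, the same expectation is at least $\gamma/2$. By Hoeffding's inequality, $g_*$ loses some contest with probability at most $2rN\exp\{-n\gamma^2/(8b^2)\}$. This is at most $1/3$ for the stated $n$.

If $g_*$ loses no contest, then neither does $\hat g$, so no contest was held between them. Every point at which they differ by at least $4\eta$ lies in one of their $2r$ sets $A$. Hence $\nu^p(|\hat g-g_*|\ge4\eta)\le2r\gamma=2\eta$. It follows that $\|\hat g-g\|_1\le6\eta+\zeta\le\epsilon/8$. □

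**Proof of Theorem 5.** Choose $F,G$ with $T(F)=T(G)$ and a mixture $H=aF+(1-a)G$ with $T(H)\ne T(F)$. Put $k=\lfloor p/2\rfloor$, and use the values of $(B_1,\ldots,B_k)$ as cells. Each has probability at most $\rho=\max(\pi,1-\pi)^k$.

Fix $j>k$. When $B_j=1$, let $Q_x=H$. When $B_j=0$, let $Q_x$ be $F$ or $G$ with probabilities $a$ and $1-a$, chosen independently for each cell. In every realization, $g$ depends only on $x_j$ and is monotone. Its effect is $\epsilon_0=2\pi(1-\pi)|T(H)-T(F)|$.

Under the averaged law, $Y$ has law $H$ and is independent of $X$, whatever $j$ is. Some $j>k$ is selected under that law with probability at most $2d/p$. Lemma A.1 now gives the lower bound. If $\nu$ has no atoms, use intervals of $X_1$ as cells, so that $\rho$ is arbitrarily small.

Now let $\nu$ have finite support. The set of pairs $(Q,Q')$ with $|T(Q)-T(Q')|\ge\epsilon/8$ is compact and misses the diagonal. So there are bounded continuous $f_1,\ldots,f_r$ such that every such pair has $\max_i|Qf_i-Q'f_i|>2$.

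There are at most $e^{Cp}$ covariate values, each of probability at least $e^{-Cp}$. By Hoeffding's inequality, a constant multiple of $p$ responses at each value suffices to estimate every $Q_xf_i$ within 1, with probability at least $5/6$. A sample of size $e^{C'p}$ supplies these responses with probability at least $5/6$. For each $x$, choose $\widehat Q_x\in\mathcal P$ whose integrals are within 1 of the estimates. Then $|T(\widehat Q_x)-g(x)|<\epsilon/8$ on the support of $X$. Thresholding as in the proof of Theorem 4 gives (3). □

**Proof of Theorem 1.** The upper bounds follow from Theorems 2, 4, and 5 and Proposition 1, after replacing any list longer than $d_0$ by the empty list.

For the logarithmic lower bound, let $J$ be uniform on $\{1,\ldots,p\}$. Let $Y$ have law $Q_{\min}$ if $B_J=0$ and law $Q_{\max}$ if $B_J=1$. The effect of $X_J$ is $2\pi(1-\pi)$. Generate both potential responses for each observation in advance. Given these responses, the covariates, and the procedure's randomization, the data take at most $2^n$ values as $J$ varies. Hence $P(J\in\widehat{\mathcal D})\le2^nd/p$, which forces $n^*\ge c\log p$.

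For part 2, take $k=\min(s-1,\lfloor p/2\rfloor)\ge s/4$. For large $p$, we have $d/(p-k)\le1/3$. If $k\ge k_0$, Theorem 3 gives $n^*\ge ce^{c\sqrt s}$. If $k<k_0$, then $s$ is bounded and the logarithmic bound suffices. Part 3 follows in the same way from Theorem 5. We take $\epsilon_0$ to be the smallest of the effect levels used. □

It remains to treat the linear model. Below, $Z$ is a standard normal variable.

**Lemma A.4.** For each integer $K\ge1$, there are $r_0\in(0,1/4]$ and jointly measurable densities $f(\cdot|z,r)$, for $z\in\mathbf R$ and $|r|\le r_0$, with the following properties.

1. The $\tau$th quantile of $f(\cdot|z,r)$ is $z+r$.
2. We have $\frac12\ell(y-z-r)\le f(y|z,r)\le\frac32\ell(y-z-r)$.
3. The difference $\Delta(y,z,r)=f(y|z,r)-\ell(y-z)$ satisfies $|\Delta(y,z,r)|\le\ell(y-z)$. Also, $E\{\Delta(y,Z,r)Z^h\}=0$ for all $y,r$ and all integers $0\le h<K$.

*Proof.* For $|r|\le1/4$ and $0\le h<K$, put
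$$D_h(y,r)=E[\{\ell(y-Z)-\ell(y-Z-r)\}Z^h].$$
The Lipschitz condition gives $|D_h(y,r)|\le C|r|\ell(y)$, and $\int D_h\,dy=0$. Define
$$D_h^-(y,r)=D_h(y,r)\mathbf 1(y<0)-\mathbf 1(0\le y\le1)\int_{-\infty}^0D_h(y',r)\,dy',\qquad D_h^+=D_h-D_h^-.$$
Both functions integrate to zero and are bounded in absolute value by $C|r|\ell(y)$. They are supported on $(-\infty,1]$ and $[0,\infty)$, respectively.

Choose bounded functions $\psi_h^-$ supported on $[2,3]$, and $\psi_h^+$ supported on $[-2,-1]$, such that $E\{\psi_h^\pm(Z)Z^{h'}\}=\mathbf 1(h=h')$ for $0\le h,h'<K$. They exist because the Gram matrix of $1,z,\ldots,z^{K-1}$ on each interval is invertible. Set
$$f(y|z,r)=\ell(y-z-r)+\sum_{h<K}\{\psi_h^-(z)D_h^-(y,r)+\psi_h^+(z)D_h^+(y,r)\}.$$

For each $z$, the correction integrates to zero and is supported on one side of $z+r$. So it changes neither the total mass nor the mass below $z+r$. It vanishes unless $|z|\le3$, and is therefore bounded by $C|r|\ell(y-z-r)$. Properties 1 and 2 follow for small $r_0$.

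Property 2 gives $0\le f(y|z,r)\le\frac32e^{1/4}\ell(y-z)\le2\ell(y-z)$. Finally, $E\{\Delta(y,Z,r)Z^h\}=-D_h+D_h^-+D_h^+=0$. □

**Proof of Theorem 6, part 1.** Take $K=\lceil16/\delta\rceil$ in Lemma A.4. Put $a=r_0/(2\sqrt{\log n})$, $k=\lfloor p/2\rfloor$, and $W=(X_1,\ldots,X_k)$. Let $\theta$ have the uniform law $\sigma$ on the unit sphere in $\mathbf R^k$. For any unit vector $v$, the spherical cap bound (Ball 1997, Lemma 2.2) gives
$$\sigma\{|\langle\theta,v\rangle|>t\}\le2e^{-kt^2/2}.\tag{A.1}$$

*Step 1: The models.* For $j>k$, write $U=X_j$. Under $P_{j,\theta}$, let $Y$ have conditional density $f(y|\langle\theta,W\rangle,aU)$ if $|aU|\le r_0$, and $\ell(y-\langle\theta,W\rangle-aU)$ otherwise. This law is in $\mathcal L(p)$, and $\beta_j=a$.

Define a modified law by the density $f(y|\langle\theta,W\rangle,r(U))$, where $r(u)=au\mathbf 1(|au|\le r_0)$. The two laws of the sample differ in total variation by at most $nP(|aU|>r_0)\le2/n$. Let $\widetilde P_j$ be the modified law of the sample, averaged over $\theta$.

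Write $(W_i,U_i,Y_i)$ for the $i$th observation, and use boldface for all $n$ observations. Under $\widetilde P_j$, the law of $(\mathbf W,\mathbf Y)$ does not depend on $j$. Let $P_0$ give $(\mathbf W,\mathbf Y)$ this law, and make the last $p-k$ covariates standard normal and independent of it. Put $\mathcal O=(W_i,U_i,Y_i)_{i=2}^n$. The chain rule, independence of the $U_i$, and exchangeability give
$$\mathrm{KL}(\widetilde P_j\|P_0)=I(\mathbf U;\mathbf W,\mathbf Y)\le nI(U_1;Y_1,W_1,\mathcal O)=nI(U_1;Y_1|W_1,\mathcal O).\tag{A.2}$$

*Step 2: The information in one observation.* Let $\Pi$ be the posterior law of $\theta$ given $\mathcal O$. Given $(U_1,W_1,\mathcal O)$, the density of $Y_1$ is $q+N$, where
$$q(y)=\int\ell(y-\langle\theta,W_1\rangle)\,\Pi(d\theta),\qquad N(y)=\int\Delta(y,\langle\theta,W_1\rangle,r(U_1))\,\Pi(d\theta).$$
The density $q$ does not involve $U_1$, and $|N|\le q$. Therefore
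$$I(U_1;Y_1|W_1,\mathcal O)\le E\,\mathrm{KL}(q+N\|q)\le E\int\frac{N^2}q\le E\int|N|.$$

By Lemma A.4, the Hermite expansion of $\Delta(y,\cdot,r)$ has no terms of degree below $K$. Also, $E\Delta(y,Z,r)^2\le\ell(y)^2Ee^{2|Z|}\le16\ell(y)^2$. For unit vectors $\theta,\theta'$, Mehler's formula thus gives
$$E\{\Delta(y,\langle\theta,W_1\rangle,r)\,\Delta(y,\langle\theta',W_1\rangle,r)\}\le16\ell(y)^2|\langle\theta,\theta'\rangle|^K.$$
Since $W_1$ is independent of $(U_1,\mathcal O)$, the Cauchy–Schwarz inequality yields
$$I(U_1;Y_1|W_1,\mathcal O)\le4\{E|\langle\theta,\theta'\rangle|^K\}^{1/2},\tag{A.3}$$
where $\theta$ and $\theta'$ are now conditionally independent draws from $\Pi$.

*Step 3: Two posterior draws are nearly orthogonal.* Let $E_*$ refer to the law under which the covariates are unchanged and the responses are independent of them, with iid density $\ell$. Relative to this law, the likelihood of $\mathcal O$ is
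$$L_\theta=\prod_{i=2}^n\frac{f(Y_i|\langle\theta,W_i\rangle,r(U_i))}{\ell(Y_i)}\le\prod_{i=2}^n2e^{|\langle\theta,W_i\rangle|}.$$
Hence $E_*(L_\theta L_{\theta'})\le(8e^2)^n\le e^{5n}$.

Put $\bar L=\int L_\theta\,\sigma(d\theta)$, $m=p^{1-\delta}\ge n$, and $t=p^{-\delta/4}$. Under $\widetilde P_j$, the event $\bar L<e^{-m}$ has probability $E_*\{\bar L\mathbf 1(\bar L<e^{-m})\}\le e^{-m}$. By Bayes' formula and (A.1),
$$\begin{aligned}P(|\langle\theta,\theta'\rangle|>t)&\le e^{-m}+E_*\left[\frac{\mathbf 1(\bar L\ge e^{-m})}{\bar L}\iint_{|\langle\theta,\theta'\rangle|>t}L_\theta L_{\theta'}\,\sigma(d\theta)\sigma(d\theta')\right]\\&\le e^{-m}+2e^{6m-kt^2/2}.\end{aligned}$$
This is $o(p^{-4})$, because $kt^2$ has order $p^{1-\delta/2}$. As $t^K\le p^{-4}$, we obtain $E|\langle\theta,\theta'\rangle|^K\le2p^{-4}$ for large $p$.

*Step 4: Conclusion.* By (A.2), (A.3), and Pinsker's inequality, $\mathrm{TV}(\widetilde P_j,P_0)=o(1)$ uniformly in $j$. Choose $j>k$ with $P_0(j\in\widehat{\mathcal D})\le2d/p$. Then
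$$\int P_{j,\theta}^n(j\in\widehat{\mathcal D})\,\sigma(d\theta)\le2d/p+o(1).$$
By (A.1), we have $\max_i|\theta_i|\le p^{-1/3}$ with probability $1-o(1)$. So some $\theta$ with this property satisfies the asserted bound. □

**Proof of Theorem 6, part 2.** Let $V=\mathbf 1(Y\le0)-\tau$ and $c_0=\frac12\min(\int_{-1}^0\ell,\int_0^1\ell)$. Then $E(V|X)\le-c_0$ when $\langle\beta,X\rangle\ge1$, and $E(V|X)\ge c_0$ when $\langle\beta,X\rangle\le-1$.

Choose $M>1$ with $P(2Z>M-1)\le c_0/4$. Put $q=n^{-1/4}$, and define $\lambda$ by $P(|Z|\ge\lambda)=q$. For large $n$, we have $\lambda\ge\frac12\sqrt{\log n}$. Let
$$\gamma_j=E\{V\,\mathrm{sign}(X_j)\mathbf 1(|X_j|\ge\lambda)\},$$
and let $\hat\gamma_j$ be the corresponding sample mean.

Suppose that $|\beta_j|\ge2M/\sqrt{\log n}$. The variable $\sum_{i\ne j}\beta_iX_i$ is centered normal, has variance at most 4, and is independent of $X_j$. On the event $\mathrm{sign}(\beta_j)X_j\ge\lambda$, it follows that $P(\langle\beta,X\rangle<1|X_j)\le c_0/4$, and so $E(V|X_j)\le-c_0/2$. On the opposite tail, $E(V|X_j)\ge c_0/2$. Hence $|\gamma_j|\ge c_0q/2$.

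By Hoeffding's inequality, $\max_j|\hat\gamma_j-\gamma_j|\le c_0q/8$ with probability at least $1-2p\exp(-c_0^2\sqrt n/128)$, which tends to one. On this event, the list $\{j:|\hat\gamma_j|\ge c_0q/4\}$ contains every required index, and each of its members has $|\gamma_j|\ge c_0q/8$. Bessel's inequality gives $\sum_j\gamma_j^2\le q$, so the list has at most $64n^{1/4}/c_0^2$ members. The procedure returns this list if it obeys that bound, and the empty list otherwise. □
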